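# FROM EASY TO OPTIMAL: CONTINUATION WITH LEARNED GEOMETRY REACHES THE APPROXIMATION LIMIT OF CONCAVE LOWER-LEVEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continuation is used in nonconvex bilevel optimization (BLO) to keep the lower-level (LL) variable out of poor local minima. Its theory promises only stationarity, which local descent already provides. We determine what continuation can guarantee *globally* for concave LL objectives over products of a convex body $\mathcal K$.

A geometry chosen in advance does not suffice. For every potential on $[-1,1]^m$, some concave quadratic confines the continuation path to points attaining an $O(1/\log m)$ fraction of the optimum.

A geometry learned from the path is as good as any efficient algorithm. We construct separable Gaussian potentials and rescale them using the curvature met along the path. After $O(\log m)$ sweeps, every descent method that tracks local minimizers attains a fraction $\alpha_{\mathcal K}-\varepsilon$ of the global minimum of every concave quadratic form, with a certificate. Here $\alpha_{\mathcal K}$ is an explicit Gaussian constant, equal to $2/\pi$ for the box. For every symmetric $\mathcal K$, a larger ratio is NP-hard. The method uses no lifting, semidefinite programming or rounding, and its guarantee extends to nonquadratic concave objectives.

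## 1 INTRODUCTION

We consider the constrained BLO problem

$$\min_{x\in\mathcal X,\;y\in\mathcal Y} f(x,y)\quad\text{s.t.}\quad g(x,y)\le g^*(x):=\min_{y'\in\mathcal Y}g(x,y'),\tag{1}$$

where $\mathcal X$ and $\mathcal Y\subset\mathbb R^m$ are compact and convex. When $g(x,\cdot)$ is nonconvex, first-order methods replace the constraint by LL stationarity. A stationary response can be much worse than an optimal one, so the resulting problem may have little to do with (1).

The GaCF framework (Anonymous, 2027) seeks better responses through the homotopy

$$g_t(x,y)=t\,g(x,y)+(1-t)\,\phi(y),\qquad t\in[0,1],\tag{2}$$

with a strongly convex potential $\phi$. Its authors argue that this path avoids local traps and that $\phi$ should reflect the anisotropy of the problem. They choose $\phi$ by hand. Their theorem is a stationarity rate that holds for every admissible potential and schedule, so it addresses neither claim. This leaves a basic question: *how good is the point that continuation finds, and which geometry makes it as good as possible?*

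We answer it for concave LL objectives over product sets. This is a standard NP-hard class, with up to exponentially many local minima. It contains Max-Cut and the worst-case disturbance problems of robust design.

### 1.1 MAIN CONTRIBUTIONS

Our starting point is a family of potentials whose value equals minus a weighted trace of their inverse Hessian. For these potentials, a pass along (2) that makes little progress must visit points where the potential is flat. Second-order optimality at such points bounds the curvature of $g$, and this bound yields a better geometry.

- **A global guarantee for continuation.** With a learned geometry, the homotopy (2) achieves a dimension-independent guarantee, whichever local minimizers the descent method selects (Theorem 1). For smooth objectives, the path can be tracked in polynomially many steps (Proposition 1).
- **Necessity of adaptation.** No potential fixed in advance achieves a constant ratio, even if it is nonseparable. The same holds for portfolios of $e^{\Omega(\sqrt m)}$ potentials (Theorem 2).
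- **Optimality and bilevel consequences.** For quadratic forms and symmetric $\mathcal K$, our ratio is the best possible in polynomial time unless P = NP (Proposition 2). It gives certified bounds on $g^*(x)$ and a global guarantee for adversarial BLO (Section 4).

### 1.2 RELATED WORK

**BLO with a nonconvex lower level.** Moreau-envelope methods find stationary or KKT points of a relaxed problem (Liu et al., 2024; Alcantara et al., 2026). Zhang et al. (2026) strengthen the LL requirement to second-order stationarity. Global results use landscape conditions of Polyak–Łojasiewicz type (Xiao & Chen, 2024) or a low-dimensional LL variable (Jiang et al., 2025).

**Guarantees for continuation.** Convex regularization of binary problems goes back at least to Hopfield & Tank (1985). Analyses of Gaussian homotopy depend on a complexity measure of the objective (Mobahi & Fisher, 2015), or assume that successive minimizers stay in locally convex basins (Hazan et al., 2016). For random objectives, Subag (2021) and Jekel et al. (2024) convert curvature into objective value along a path from the center of the domain. We borrow this idea and use it in the worst case. We know of no published dimension-independent worst-case ratio for (2).

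**Approximation of quadratic programs.** The ratio $2/\pi$ on the box is due to Nesterov (1998a), by semidefinite programming and rounding. Briët et al. (2017) proved it optimal, and our Proposition 2 is a direct application of their general reduction. Bhattiprolu et al. (2021) relate approximability over other bodies to type and cotype. Local search is known to reach semidefinite ratios after each variable is lifted to a vector and the result is rounded (Mei et al., 2017). Our contribution is that continuation in the original variables reaches the limit, and that its guarantee does not require a quadratic objective.

**Borrowed tools.** Gaussian smoothing of support functions comes from online learning and differentiable optimization (Abernethy et al., 2014; Berthet et al., 2020). In one dimension our potential is the negative Gaussian isoperimetric profile. Its differential identity was exploited by Bobkov (1997), and Eldan & Naor (2019) use the same profile for rounding. Nesterov (1998b) reads second-order conditions as global bounds. The pattern of either returning a good point or improving a bound is familiar from primal–dual algorithms (Arora & Kale, 2007).

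## 2 GAUSSIAN CONTINUATION AND GEOMETRY LEARNING

We fix the upper-level decision and write $g=g(x,\cdot)$. Let $\mathcal Y=\mathcal K^N$ and $m=dN$, where $\mathcal K\subset\mathbb R^d$ is a convex body that contains the unit ball and lies in the centered ball of radius $\rho$. Boxes, products of balls and products of centered simplices have this form after scaling.

Let $h(\theta)=\max_{v\in\mathcal K}\langle\theta,v\rangle$, and define

$$\alpha_{\mathcal K}:=\inf\frac{\big(\mathbb E\,h(\sum_j Z_j\theta_j)\big)^2}{\sum_j h(\theta_j)^2}.\tag{3}$$

The infimum is over finite families of nonzero vectors $\theta_j$, and the $Z_j$ are independent standard Gaussians. For symmetric $\mathcal K$, this is the inverse square of the first-moment Gaussian cotype-2 constant of the norm $h$. We have $2/(\pi\rho^2)\le\alpha_{\mathcal K}\le2/\pi$ (Appendix A.1), so $\alpha_{[-1,1]}=2/\pi$. We abbreviate $\alpha=\alpha_{\mathcal K}$ and fix $\varepsilon\in(0,1/6)$.

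### 2.1 GAUSSIAN POTENTIALS AND CONTINUATION SWEEPS

For a block-diagonal matrix $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)\succ0$, let

$$\Phi_\Sigma(\theta):=\sum_{i=1}^N\mathbb E\,h(\theta_i+\Sigma_i^{1/2}Z),\qquad\phi_\Sigma:=\Phi_\Sigma^*,\tag{4}$$

where $Z\sim\mathcal N(0,I_d)$ and $*$ denotes convex conjugation. The potential $\phi_\Sigma$ is strongly convex and bounded on $\mathcal Y$. Like negative entropy, it is steep at the boundary.

On the box, with $\Sigma_i=w_i^2$, it is

$$\phi_\Sigma(y)=-\sqrt{2/\pi}\,\sum_i w_i\exp\!\big(-\operatorname{erf}^{-1}(y_i)^2\big).$$

This function is even in each coordinate, so it does not favor any vertex.

Set $T=\lceil1/\varepsilon\rceil$ and

$$\lambda_k=\sqrt\alpha\,\frac{T+1-k}{T},\qquad t_k=\frac1{1+\lambda_k},\qquad k=1,\dots,T.$$

Then $g_{t_k}$ is a positive multiple of $g+\lambda_k\phi$. We describe the negative curvature of $g$ by the set

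$$\mathcal C(g):=\{c\in\mathbb R^m:\ g+\tfrac12\langle c,\cdot\rangle^2\text{ is concave on }\mathcal Y\}.$$

**Definition 1 (Sweep).** *A sweep for $\phi$ consists of $y_0=\arg\min\phi$ and points $y_1,\dots,y_T\in\operatorname{int}\mathcal Y$ such that, for $k=1,\dots,T$,*

$$g_{t_k}(y_k)\le g_{t_k}(y_{k-1}),\tag{5}$$

$$cc^\top\preceq(1+\varepsilon)\lambda_k\nabla^2\phi(y_k)\quad\text{for all }c\in\mathcal C(g).\tag{6}$$

The descent method does not need to know $\mathcal C(g)$. By Lemma 2, condition (6) holds at every local minimizer of $g_{t_k}$. It also holds at every interior point that passes the test

$$\nabla^2g(y_k)+(1+\varepsilon)\lambda_k\nabla^2\phi(y_k)\succeq0.\tag{7}$$

The path may therefore branch or jump, and the branch may be chosen adversarially.

### 2.2 GEOMETRY-LEARNING ALGORITHM

**Curvature bound.** The algorithm maintains a block-diagonal $P\succ0$ with $cc^\top\preceq P$ for all $c\in\mathcal C(g)$. To measure its size, fix a nonempty finite set $\mathcal V\subset\mathcal K\setminus\{0\}$ such that

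$$\max_{v\in\mathcal K}v^\top Qv\le\max_{v\in\mathcal V}v^\top Qv+\tfrac\varepsilon d\operatorname{tr}Q\qquad\text{for all }Q\succeq0.$$

An $\varepsilon/(2\rho d)$-net of $\mathcal K$ has this property, and so does the vertex set of a polytope. Choose $p\ge2$ with $|\mathcal V|^{1/p}\le1+\varepsilon$. For the box, $\mathcal V=\{1\}$ and $p=2$ suffice. Define

$$U(P):=\sum_{i=1}^N u(P_i),\qquad u(Q):=\Big(\sum_{v\in\mathcal V}(v^\top Qv)^p\Big)^{1/p}+\frac\varepsilon d\operatorname{tr}Q.\tag{8}$$

Then $y^\top Py\le U(P)$ for all $y\in\mathcal Y$.

**Geometry and feedback.** The matrix $P$ determines the geometry

$$\Sigma_i=P_i\,\nabla u(P_i)\,P_i.\tag{9}$$

A sweep for $\phi_\Sigma$ returns the block-diagonal matrix

$$\bar R:=\frac{\sum_{k=1}^T\nabla^2\phi_\Sigma(y_k)^{-1}}{(1+\varepsilon)\sum_{k=1}^T\lambda_k}.\tag{10}$$

**Geometry update.** Let $\kappa=2\rho\sqrt{d/(\alpha\varepsilon)}$ and $\eta=\varepsilon/(2(p+1)\kappa^2)$. The update is

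$$P^+=\big((1-\eta)P^{-1}+\eta\bar R\big)^{-1}+\frac{\eta\varepsilon\,U(P)}{4\,U(I)}\,I.\tag{11}$$

The last term only keeps the potential well conditioned.

> **Algorithm 1: Continuation with learned Gaussian geometry**
>
> **Input:** accuracy $\varepsilon$; a number $L$ with $\|c\|^2\le L$ for all $c\in\mathcal C(g)$.
>
> Set $P=LI$ and repeat:
> 1. Compute $\Sigma$ by (9).
> 2. Perform any sweep $y_0,\dots,y_T$ for $\phi_\Sigma$, and compute $\bar R$ by (10).
> 3. If $\operatorname{tr}(\Sigma\bar R)\le(1+\varepsilon)U(P)$, **return** $\hat y=y_T$ and $\hat U=U(P)$.
> 4. Otherwise replace $P$ by $P^+$ from (11).

Any Lipschitz constant of $\nabla g$ is a valid $L$. A final descent at $t=1$ can only improve the output.

## 3 GLOBAL ANALYSIS

Our benchmark is the largest decrease that one direction of negative curvature accounts for:

$$\Delta(g):=\sup\{\tfrac12\langle c,y\rangle^2:\ c\in\mathcal C(g),\ y\in\mathcal Y\}.$$

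For a concave quadratic form, $\Delta(g)=-\min_{\mathcal Y}g$ (Appendix A.8).

**Assumption 1.** *The function $g$ is concave and Lipschitz on $\mathcal Y$, and $\Delta(g)>0$.*

**Theorem 1 (Global Guarantee).** *Suppose Assumption 1 holds. For every choice of sweeps, Algorithm 1 stops after at most*

$$1+\frac{32(p+1)\rho^2d}{\alpha\,\varepsilon^3}\,\log\frac{\rho^2NL}{\Delta(g)}$$

*sweeps. With $y_0$ the starting point of the last sweep,*

$$g(y_0)-g(\hat y)\ \ge\ (1-6\varepsilon)\,\alpha_{\mathcal K}\,\frac{\hat U}{2}\ \ge\ (1-6\varepsilon)\,\alpha_{\mathcal K}\,\Delta(g).\tag{12}$$

*If $\mathcal K=-\mathcal K$, then $y_0=0$.*

Sweeps can be computed efficiently. We count steps in exact arithmetic. A step may evaluate $g$, $\Phi_\Sigma$ and their first two derivatives, and compute one leading eigenvector. The integrals in (4) are $d$-dimensional and are explicit on the box.

**Proposition 1 (Efficient Tracking).** *Suppose in addition that $g$ is concave on $\mathbb R^m$, with $L$-Lipschitz gradient and $L_2$-Lipschitz Hessian. For fixed $\mathcal K$, each sweep of Algorithm 1 can be computed in a number of steps polynomial in $N$, $1/\varepsilon$, $L$, $L_2$, $1/\Delta(g)$ and $\max_{\mathcal Y}g-\min_{\mathcal Y}g$.*

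The next theorem shows that the geometry must depend on the instance. In it, a *potential* is any continuous strongly convex function on $[-1,1]^m$.

**Theorem 2 (No Fixed Geometry Suffices).** *There is an absolute constant $C$ with the following property. For all large $m$ and every family of at most $\exp(\sqrt m/10^4)$ potentials, there is a concave quadratic*

$$g(y)=-\langle b,y\rangle-\tfrac12\langle c,y\rangle^2,\qquad g^*:=\min_{[-1,1]^m}g<0,$$

*such that $g\ge(C/\log m)\,g^*$ on the slab $\mathcal T=\{y\in[-1,1]^m:|\langle c,y\rangle|\le10\}$. For every $\phi$ in the family, with $y_0=\arg\min\phi$, the following hold.*

1. *The connected component of $\{(t,y):y\text{ is stationary for }g_t\}$ through $(0,y_0)$ lies in $[0,1]\times\mathcal T$.*
2. *For every schedule $(t_k)\subset(0,1]$, there are local minimizers $y_k\in\mathcal T$ of $g_{t_k}$ satisfying (5).*
3. *Mirror descent along (2), in the dual form*
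$$\theta_0=0,\qquad y_k=\nabla\phi^*(\theta_k),\qquad\theta_{k+1}=\theta_k-\eta_k\big(t_k\nabla g(y_k)+(1-t_k)\theta_k\big),$$
*stays in $\mathcal T$ for every schedule and all step sizes $\eta_k\ge0$ with $\eta_k(1-t_k)\le1$.*

*On the same instance, Algorithm 1 returns $\hat y$ with $g(\hat y)\le\big((1-6\varepsilon)\tfrac2\pi-o(1)\big)g^*$.*

Finally, the constant in (12) cannot be improved by any efficient method.

**Proposition 2 (Optimality).** *If $\mathcal K=-\mathcal K$, then for every $\delta>0$ it is NP-hard to approximate $\max_{y\in\mathcal K^N}y^\top Ay$, where $A\succeq0$, within a factor $\alpha_{\mathcal K}+\delta$. For general $\mathcal K$, the same holds with the factor $\alpha_{(\mathcal K-\mathcal K)/2}+\delta\le4\alpha_{\mathcal K}+\delta$.*

All proofs are in Appendix A.

## 4 APPLICATIONS

### 4.1 LOWER-LEVEL VALUE FUNCTIONS

Write $a=(1-6\varepsilon)\alpha_{\mathcal K}$ and $g^*=\min_{\mathcal Y}g$.

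**Corollary 1 (Global Approximation).**

1. *Let $g(y)=-\frac12y^\top Ay$ with $0\ne A\succeq0$, and take $L=\|A\|$. After $O_{\mathcal K,\varepsilon}(\log2N)$ sweeps,*
$$-\hat U/2\ \le\ g^*\ \le\ g(\hat y)\ \le\ -a\,\hat U/2\ \le\ a\,g^*.$$
2. *Let $g(y)=-\frac12\|Vy\|_X^2$ with $V\neq0$, where $\frac12\|\cdot\|_X^2$ is $\mu$-strongly convex with respect to the norm $\|\cdot\|_X$. Then $g(\hat y)\le a\mu\,g^*$.*

The second statement treats the norm as a black box. It covers the $\ell_q$ and Schatten-$q$ norms for $1<q\le2$, where $\mu=q-1$ (Ball et al., 1994).

### 4.2 ADVERSARIAL BILEVEL PROBLEMS

Let $g(x,y)=-\frac12y^\top A(x)y$ with $0\neq A(x)\succeq0$, and let $f(x,y)=f_0(x)-g(x,y)$ with $f_0\ge0$. Suppose each $f(\cdot,y)$ is convex with subgradients bounded by $G$, and $\mathcal X$ has diameter $D$. The true upper-level objective of (1) is $F(x)=f_0(x)-g^*(x)$. Denote its minimum by $F^*$.

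**Corollary 2 (Global Bilevel Guarantee).** *For $j=1,\dots,n$, compute $\hat y_j$ by Algorithm 1 at $x_j$, and obtain $x_{j+1}$ by a projected subgradient step on $f(\cdot,\hat y_j)$ of size $D/(G\sqrt n)$. The pair with the smallest value of $f$ satisfies*

$$f(x_j,\hat y_j)\le F^*+\frac{GD}{\sqrt n},\qquad g(x_j,\hat y_j)\le a\,g^*(x_j),\qquad F(x_j)\le\frac1a\Big(F^*+\frac{GD}{\sqrt n}\Big).$$

This combines Theorem 1 with the standard no-regret reduction for robust optimization (Chen et al., 2017).

## 5 CONCLUSION

For concave LL problems on product sets, the value of continuation depends on its geometry. Every fixed potential loses a logarithmic factor. A Gaussian potential learned from logarithmically many sweeps reaches the NP-hardness threshold on symmetric sets. Our results do not cover indefinite LL objectives or arbitrary upper-level objectives, and for nonsymmetric bodies they determine the optimal ratio only up to a factor of four.

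## A TECHNICAL APPENDICES

Appendices A.2–A.4 prove Theorem 1, and A.5 proves Proposition 1. The two impossibility results are proved in A.6 and A.7, and the corollaries in A.8.

### A.1 NOTATION

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. For a differentiable function $\psi$, let $D_\psi(y,z)=\psi(y)-\psi(z)-\langle\nabla\psi(z),y-z\rangle$. We use repeatedly that, for $P\succ0$,

$$cc^\top\preceq P\iff c^\top P^{-1}c\le1.\tag{1-1}$$

For the upper bound on $\alpha_{\mathcal K}$, use in (3) a single vector with $h(\theta)\ge h(-\theta)$. For the lower bound, let $s_j$ be the eigenvalues of the covariance of a centered Gaussian vector $W$. By Cauchy–Schwarz,

$$\mathbb E\|W\|\ge\frac{\mathbb E\sum_js_j|Z_j|}{(\sum_js_j)^{1/2}}=\Big(\frac2\pi\,\mathbb E\|W\|^2\Big)^{1/2}.$$

Since $\|\cdot\|\le h\le\rho\|\cdot\|$, this gives $\alpha_{\mathcal K}\ge2/(\pi\rho^2)$.

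### A.2 PROPERTIES OF GAUSSIAN POTENTIALS

**Lemma 1 (Value–Curvature Identity).** *Let $\Phi=\Phi_\Sigma$ and $\phi=\phi_\Sigma$. The domain of $\phi$ is $\mathcal Y$, and $-\Phi(0)=\min\phi\le\phi\le0$ there. The map $\nabla\Phi$ is a smooth diffeomorphism onto $\operatorname{int}\mathcal Y$. For $y=\nabla\Phi(\theta)$ and $R=\nabla^2\Phi(\theta)=\nabla^2\phi(y)^{-1}$,*

$$-\phi(y)=\langle\Sigma,R\rangle,\qquad R\Sigma R\preceq\rho^2I.\tag{2-1}$$

*In particular, $\phi$ is strongly convex. Moreover, $\nabla^2\Phi$ is $2\rho/\lambda_{\min}(\Sigma)$-Lipschitz.*

*Proof.* By separability, we may take $N=1$. Jensen's inequality and subadditivity give $h\le\Phi\le h+\Phi(0)$. Conjugating gives the claims on the domain and range of $\phi$, and $\min\phi=-\phi^*(0)=-\Phi(0)$.

The function $\Phi$ is smooth because it is a Gaussian convolution. Along any line with direction $e\ne0$, the slope of $h$ increases from $-h(-e)<0$ to $h(e)>0$. Hence $\partial_e^2h$ is a nonzero nonnegative measure. Integrating it against the Gaussian density gives $\nabla^2\Phi\succ0$.

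So $\nabla\Phi$ is a diffeomorphism onto an open set. This set consists of the points where $\phi$ has a subgradient. It therefore contains $\operatorname{int}\mathcal K$ and lies in $\mathcal K$, so it equals $\operatorname{int}\mathcal K$.

Let $Y=\nabla h(\theta+\Sigma^{1/2}Z)\in\mathcal K$, which exists almost surely. Differentiating the Gaussian density gives

$$y=\mathbb EY,\qquad R\,\Sigma^{1/2}=\mathbb E[YZ^\top].\tag{2-2}$$

By homogeneity, $h(z)=\langle\nabla h(z),z\rangle$ almost everywhere. Therefore

$$\Phi(\theta)=\langle y,\theta\rangle+\mathbb E\langle Y,\Sigma^{1/2}Z\rangle=\langle y,\theta\rangle+\langle\Sigma,R\rangle.$$

Since $\phi(y)=\langle y,\theta\rangle-\Phi(\theta)$, the identity in (2-1) follows.

For unit vectors $e,e'$, (2-2) gives $e^\top R\Sigma^{1/2}e'\le\rho\,\mathbb E|\langle Z,e'\rangle|\le\rho$. This is the inequality in (2-1). Differentiating the density once more, with $w=\Sigma^{-1/2}e$, gives

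$$|\nabla^3\Phi(\theta)[e',e,e]|=\big|\mathbb E[\langle Y,e'\rangle(\langle Z,w\rangle^2-\|w\|^2)]\big|\le2\rho/\lambda_{\min}(\Sigma).\qquad\square$$

**Lemma 2 (Local Minimizers Are Admissible).** *Under Assumption 1, every local minimizer $y$ of $g+\lambda\phi_\Sigma$ on $\mathcal Y$, with $\lambda>0$, is interior and satisfies $cc^\top\preceq\lambda\nabla^2\phi_\Sigma(y)$ for all $c\in\mathcal C(g)$. If $g$ is twice differentiable, then (7) implies (6).*

*Proof.* By Lemma 1, $\phi_\Sigma$ has no subgradient at a boundary point. Its directional derivative toward any interior point is then $-\infty$ (Rockafellar, 1970, Theorem 23.3). Since $g$ is Lipschitz, a boundary point is not a local minimizer.

At an interior point, each $c\in\mathcal C(g)$ satisfies

$$g(y+se)+g(y-se)-2g(y)\le-s^2\langle c,e\rangle^2$$

for every direction $e$ and all small $s$. At a local minimizer, the same second difference of $g+\lambda\phi_\Sigma$ is nonnegative. Dividing by $s^2$ and letting $s\to0$ proves the first claim. The display also gives $cc^\top\preceq-\nabla^2g(y)$, which proves the second. $\square$

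### A.3 PROGRESS OF ONE SWEEP

**Lemma 3 (Initial Depth of the Potential).** *If $\Sigma$ is given by (9), then $\Sigma\succeq\frac\varepsilon dP^2$ and*

$$\Phi_\Sigma(0)\ge\frac{\sqrt\alpha}{1+\varepsilon}\,U(P).$$

*Proof.* Fix a block $Q=P_i$ and let $q_v=v^\top Qv$. Then

$$\nabla u(Q)=\sum_{v\in\mathcal V}\pi_vvv^\top+\frac\varepsilon dI,\qquad\pi_v=(q_v/\|q\|_p)^{p-1},$$

which gives the first claim.

By Hölder's inequality, $\sum_v\pi_v\le|\mathcal V|^{1/p}\le1+\varepsilon$. The standard basis vectors lie in $\mathcal K$. We can therefore write $\nabla u(Q)=\sum_j\omega_jv_jv_j^\top$ with $v_j\in\mathcal K$, $\omega_j>0$ and $\sum_j\omega_j\le1+2\varepsilon$. Since $u$ is homogeneous of degree one, $\sum_j\omega_jv_j^\top Qv_j=u(Q)$.

The Gaussian vector $\sum_jZ_j\sqrt{\omega_j}\,Qv_j$ has covariance $\Sigma_i$. Applying (3), then $h(Qv_j)\ge v_j^\top Qv_j$, then Cauchy–Schwarz, we obtain

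$$\mathbb E\,h(\Sigma_i^{1/2}Z)\ge\sqrt\alpha\Big(\sum_j\omega_j(v_j^\top Qv_j)^2\Big)^{1/2}\ge\frac{\sqrt\alpha\,u(Q)}{\sqrt{1+2\varepsilon}}.$$

Sum over the blocks and use $\sqrt{1+2\varepsilon}\le1+\varepsilon$. $\square$

**Lemma 4 (Sweep Inequality).** *Every sweep for $\phi_\Sigma$ satisfies*

$$g(y_0)-g(y_T)\ge\sqrt\alpha\,\Phi_\Sigma(0)-\frac\alpha2(1+\varepsilon)^2\langle\Sigma,\bar R\rangle,\tag{3-1}$$

*and $c^\top\bar Rc\le1$ for all $c\in\mathcal C(g)$.*

*Proof.* Let $R_k=\nabla^2\phi_\Sigma(y_k)^{-1}$. By (6) and (1-1), $c^\top R_kc\le(1+\varepsilon)\lambda_k$. Summing over $k$ gives $c^\top\bar Rc\le1$.

Let $S_k=-\phi_\Sigma(y_k)$. Condition (5) says that

$$g(y_{k-1})-g(y_k)\ge\lambda_k(S_{k-1}-S_k).$$

Set $\lambda_{T+1}=0$, so that $\lambda_k-\lambda_{k+1}=\sqrt\alpha/T$ for $k=1,\dots,T$. Summation by parts gives

$$g(y_0)-g(y_T)\ge\sqrt\alpha\,S_0-\frac{\sqrt\alpha}T\sum_{k=1}^TS_k.$$

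By Lemma 1, $S_0=\Phi_\Sigma(0)$ and $S_k=\langle\Sigma,R_k\rangle$. Since $\sum_k\lambda_k=\sqrt\alpha(T+1)/2$, definition (10) yields

$$\frac{\sqrt\alpha}T\sum_{k=1}^TS_k=\frac\alpha2(1+\varepsilon)\Big(1+\frac1T\Big)\langle\Sigma,\bar R\rangle.$$

Now (3-1) follows from $1/T\le\varepsilon$. $\square$

### A.4 CONTRACTION OF THE CURVATURE BOUND

**Lemma 5 (Improvement After a Failed Test).** *If $\langle\Sigma,\bar R\rangle>(1+\varepsilon)U(P)$, then $U(P^+)\le(1-\eta\varepsilon/4)\,U(P)$.*

*Proof.* **Step 1: The feedback is bounded relative to $P^{-1}$.** By (2-1) and Lemma 3, $\|PR_k\|\le\rho\sqrt{d/\varepsilon}$. The symmetric matrix $P^{1/2}R_kP^{1/2}$ is similar to $PR_k$, so its norm obeys the same bound. Since $\sum_k\lambda_k\ge\sqrt\alpha\,T/2$,

$$0\preceq P^{1/2}\bar RP^{1/2}\preceq\kappa I.$$

Put $E=P^{1/2}\bar RP^{1/2}-I$ and $W=P^{1/2}EP^{1/2}=P\bar RP-P$. As $\kappa\ge1$, we have $\|E\|\le\kappa$ and $-\kappa P\preceq W\preceq\kappa P$. Also $\eta\kappa\le1/2$.

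**Step 2: Expansion of the inverse.** For $|s|\le1/2$, we have $(1+s)^{-1}\le1-s+2s^2$. Therefore

$$\tilde P:=\big((1-\eta)P^{-1}+\eta\bar R\big)^{-1}=P^{1/2}(I+\eta E)^{-1}P^{1/2}\preceq P-\eta W+2\eta^2\kappa^2P.$$

On positive semidefinite matrices, $U$ is monotone, subadditive and homogeneous. Hence

$$U(\tilde P)\le U(P-\eta W)+2\eta^2\kappa^2U(P).\tag{4-1}$$

**Step 3: Expansion of $U$.** In block $i$, let $q_v=v^\top P_iv$ and $r_v=-\eta\,v^\top W_iv$, so that $|r_v|\le\eta\kappa q_v$. For $s\in[0,1]$, differentiation and Hölder's inequality give

$$\frac{d^2}{ds^2}\|q+sr\|_p\le(p-1)\frac{\|r\|_p^2}{\|q+sr\|_p}\le2(p-1)\eta^2\kappa^2\|q\|_p.$$

The trace term in (8) is linear. Taylor's formula, summed over the blocks, thus gives

$$U(P-\eta W)\le U(P)-\eta\langle\nabla U(P),W\rangle+(p-1)\eta^2\kappa^2U(P).\tag{4-2}$$

By (9) and homogeneity,

$$\langle\nabla U(P),W\rangle=\langle\Sigma,\bar R\rangle-U(P)>\varepsilon U(P).$$

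Combining this with (4-1), (4-2) and the choice of $\eta$ yields

$$U(\tilde P)\le\big(1-\eta\varepsilon+(p+1)\eta^2\kappa^2\big)U(P)=(1-\eta\varepsilon/2)\,U(P).$$

By subadditivity, the last term of (11) adds at most $\eta\varepsilon U(P)/4$. $\square$

**Proof of Theorem 1.** We claim that $c^\top P^{-1}c\le1$ for all $c\in\mathcal C(g)$ throughout the algorithm. This holds for $P=LI$. By Lemma 4, it is preserved when $P^{-1}$ is averaged with $\bar R$. It is also preserved when $P$ increases. So it is preserved by (11).

By (1-1), $\langle c,y\rangle^2\le y^\top Py\le U(P)$ for all $y\in\mathcal Y$. Hence, at every iteration,

$$U(P)\ge2\Delta(g).\tag{4-3}$$

Initially $U(P)=L\,U(I)\le2\rho^2NL$. By Lemma 5 and (4-3), the number of failed tests is at most

$$\frac4{\eta\varepsilon}\log\frac{\rho^2NL}{\Delta(g)},\qquad\text{where}\qquad\frac4{\eta\varepsilon}=\frac{32(p+1)\rho^2d}{\alpha\varepsilon^3}.$$

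When the test succeeds, Lemmas 3 and 4 give

$$g(y_0)-g(\hat y)\ge\frac{\alpha\hat U}2\Big(\frac2{1+\varepsilon}-(1+\varepsilon)^3\Big)\ge(1-6\varepsilon)\frac{\alpha\hat U}2.$$

Together with (4-3), this proves (12). If $\mathcal K=-\mathcal K$, then $\Phi_\Sigma$ is even, so $y_0=\nabla\Phi_\Sigma(0)=0$. $\square$

### A.5 TRACKING THE PATH

**Proof of Proposition 1.** By (11), (4-3) and Lemma 5, every matrix $P$ in the algorithm satisfies

$$\frac{\eta\varepsilon\Delta(g)}{2U(I)}\,I\preceq P\preceq\frac d\varepsilon\,L\,U(I)\,I.$$

Fix a stage and write $\lambda=\lambda_k\le1$, $\Phi=\Phi_\Sigma$, $\phi=\phi_\Sigma$ and $\ell=g+\lambda\phi$. By Lemmas 1 and 3, a polynomially bounded number $\Lambda\ge1$ dominates $L$, $L_2$, $1/\lambda$, $\sup\|\nabla^2\Phi\|$, the Lipschitz constant of $\nabla^2\Phi$, and the oscillation of $\ell$ on $\mathcal Y$.

Starting from $y=y_{k-1}$, alternate the following two steps.

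**Mirror step.** Set $\theta=-\nabla g(y)/\lambda$ and $y'=\nabla\Phi(\theta)$. The point $y'$ minimizes $\langle\nabla g(y),\cdot\rangle+\lambda\phi$. Let $r=\nabla\ell(y')=\nabla g(y')-\nabla g(y)$. Since $-g$ is convex and $L$-smooth on $\mathbb R^m$,

$$\ell(y')-\ell(y)\le D_g(y',y)\le-\|r\|^2/(2L).\tag{5-1}$$

**Curvature step.** Let $R=\nabla^2\Phi(\theta)$ and $H=-\nabla^2g(y')$. Let $\nu$ be the top eigenvalue of $R^{1/2}HR^{1/2}$, with unit eigenvector $e$. If $\nu\le(1+\varepsilon)\lambda$, then (7) holds and we return $y_k=y'$.

Otherwise let $\zeta=R^{-1/2}e$. Then

$$\zeta^\top R\zeta=1,\qquad(R\zeta)^\top H(R\zeta)=\nu,\qquad\nu^2\|\zeta\|^2=\|HR^{1/2}e\|^2\le L\nu.$$

In particular $\|\zeta\|\le\Lambda$. For $s\in(0,1]$, set $y''=\nabla\Phi(\theta+s\zeta)$. Taylor's formula gives

$$y''-y'=sR\zeta+O(s^2),\qquad D_g(y'',y')=-\tfrac\nu2s^2+O(s^3),$$

$$D_\phi(y'',y')=D_\Phi(\theta,\theta+s\zeta)=\tfrac12s^2+O(s^3),$$

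with constants polynomial in $\Lambda$. Thus, for some $C_\Lambda\ge1$ polynomial in $\Lambda$,

$$\ell(y'')-\ell(y')\le\Lambda^2s\|r\|-\tfrac12\varepsilon\lambda s^2+C_\Lambda s^3.\tag{5-2}$$

Take $s=\varepsilon\lambda/(8C_\Lambda)$, and continue from whichever of $y'$ and $y''$ has the smaller value of $\ell$.

If $\|r\|\le\varepsilon\lambda s/(8\Lambda^2)$, then (5-2) decreases $\ell$ by at least $\varepsilon\lambda s^2/4$. Otherwise (5-1) gives an inverse-polynomial decrease. So the loop stops after polynomially many iterations. The value of $\ell$ never increases, so (5) holds. $\square$

### A.6 FAILURE OF FIXED GEOMETRIES

We construct a random linear term $b$ whose law barely changes when a multiple of $c$ is added. A fixed potential then cannot respond to the direction $c$.

Let $J=\lfloor\frac12\log_2(m/2)\rfloor$. Draw independent variables $a_1,\dots,a_m$ with

$$\mathbb P(a_i=2^{-j})=2^j/m\qquad(j=J+1,\dots,2J),$$

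and $a_i=0$ otherwise. These probabilities sum to less than one. With independent uniform signs $\sigma_i,\tau_i$, set

$$c_i=\sigma_ia_i,\qquad b_i=20\,\tau_ia_i.$$

Normalize each potential so that $\min\phi=0$, and define

$$H_\lambda(\theta)=\max_{y\in[-1,1]^m}\{\langle\theta,y\rangle-\lambda\phi(y)\},\qquad\Psi_\lambda(s)=H_\lambda(b+sc).$$

**Lemma 6 (Confinement).** *Fix a family as in Theorem 2. With probability $1-o(1)$, we have $\|c\|_1\ge J-1$, and the following holds for every $\phi$ in the family, every $\lambda\ge0$ and every $|s|\le10$. Each maximizer $y$ in the definition of $H_\lambda(b+sc)$ satisfies $|\langle c,y\rangle|\le7$.*

*Proof.* The function $H_\lambda$ is $1$-Lipschitz in the $\ell_1$ norm, and $|H_\lambda(\theta)|\le\|\theta\|_1$. It is continuous and nonincreasing in $\lambda$. Define $H_\infty$ as the pointwise limit.

**Step 1: Means.** The coordinates of $b$ are independent and symmetric. Each has magnitude $20\cdot2^{-j}$ with probability $2^j/m$, for $j=J+1,\dots,2J$, and is zero otherwise.

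The coordinates of $b\pm20c$ are $20a_i(\tau_i\pm\sigma_i)$. Relative to $b$, a magnitude doubles with probability $1/2$ and vanishes otherwise. So these coordinates have the same description, with $j=J,\dots,2J-1$.

Set to zero the coordinates of $b$ at level $2J$, and those of $b\pm20c$ at level $J$. The resulting vectors have the same law. Each modification has expected $\ell_1$ norm $20$. Hence, for every $\lambda$,

$$|\mathbb E\Psi_\lambda(\pm20)-\mathbb E\Psi_\lambda(0)|\le40.\tag{6-1}$$

**Step 2: Concentration.** Fix $\lambda\in[0,\infty]$ and $s\in\{0,\pm20\}$, and reveal the coordinates of $\theta=b+sc$ one at a time. By the Lipschitz property, the Doob martingale of $H_\lambda(\theta)$ has increments bounded by $A_0=40\cdot2^{-J}$. Its total conditional variance is at most $\sum_i\mathbb E\theta_i^2\le V_0=800\cdot2^{-J}$. The inequality of Freedman (1975), together with $2^J\ge\sqrt{m/8}$, gives

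$$\mathbb P\big(|\Psi_\lambda(s)-\mathbb E\Psi_\lambda(s)|\ge1\big)\le2\exp\Big(-\frac1{2V_0+2A_0/3}\Big)\le2e^{-\sqrt m/6000}.$$

**Step 3: Uniformity in $\lambda$.** For each of these three values of $s$, the map $\lambda\mapsto\mathbb E\Psi_\lambda(s)$ is continuous and monotone, with values in $[-20J,20J]$. Choose a grid of at most $40J+2$ points, including $0$ and $\infty$, whose consecutive means differ by at most $1$.

By a union bound over the grids and the family, with probability $1-o(1)$ all grid values are within $1$ of their means. Monotonicity then puts $\Psi_\lambda(s)$ within $2$ of its mean for every $\lambda$. With (6-1), this gives

$$\Psi_\lambda(\pm20)\le\Psi_\lambda(0)+44\qquad\text{for all }\lambda\ge0.\tag{6-2}$$

On the same event, $20\|c\|_1=\Psi_0(0)\ge20J-1$.

**Step 4: Slopes.** The function $\Psi_\lambda$ is convex, so

$$\Psi_\lambda(0)\le\tfrac23\Psi_\lambda(\pm10)+\tfrac13\Psi_\lambda(\mp20).$$

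By (6-2), $\Psi_\lambda(\pm10)\ge\Psi_\lambda(0)-22$. The secant slope on $[10,20]$ is therefore at most $6.6$, and the one on $[-20,-10]$ is at least $-6.6$. So every subgradient of $\Psi_\lambda$ on $[-10,10]$ has magnitude at most $7$. For each maximizer $y$, the number $\langle c,y\rangle$ is such a subgradient. $\square$

**Proof of Theorem 2.** Fix $(b,c)$ satisfying Lemma 6, and let $\beta=\|c\|_1\ge J-1$. Evaluating $g$ at $\pm\operatorname{sign}(c)$ and using $\|b\|_1=20\beta$ gives

$$-\tfrac12\beta^2-20\beta\le g^*\le-\tfrac12\beta^2.\tag{6-3}$$

On $\mathcal T$ we have $g\ge-50-20\beta$. This is at least $(C/\log m)\,g^*$ for a suitable absolute $C$.

Note that $-\nabla g(y)=b+\langle c,y\rangle c$. As $\lambda\to\infty$, the maximizers in Lemma 6 converge to $y_0$, so $|\langle c,y_0\rangle|\le7$. For $t>0$, write $\lambda=(1-t)/t$.

*Claim 1.* By convexity of $\phi$, a stationary point $y$ of $g_t$ is a maximizer for $H_\lambda(b+sc)$ with $s=\langle c,y\rangle$. So no stationary point has $7<|\langle c,y\rangle|\le10$. At $t=0$ the only stationary point is $y_0$. The claim follows by connectedness.

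*Claim 2.* Let $y$ minimize $g_t$ over $\mathcal T$, and let $y'$ be a maximizer for $H_\lambda(b+\langle c,y\rangle c)$. Concavity of $g$ gives $g_t(y')\le g_t(y)$, and Lemma 6 gives $|\langle c,y'\rangle|\le7$. Thus $y'$ minimizes $g_t$ over $\mathcal T$, and it is a local minimizer on the whole box. Choosing such a point at every stage gives (5), because the previous point lies in $\mathcal T$.

*Claim 3.* Consider the convex cone $\{r(b+sc):r\ge0,\ |s|\le10\}$, which contains $\theta_0=0$. If $\theta_k$ lies in it, then $|\langle c,y_k\rangle|\le7$. For $r>0$ this is Lemma 6 with $\lambda=1/r$, and for $r=0$ we have $y_k=y_0$. Hence $-\nabla g(y_k)$ lies in the cone. So does $\theta_{k+1}$, which is a nonnegative combination of $\theta_k$ and $-\nabla g(y_k)$.

Finally, $c\in\mathcal C(g)$, so $\Delta(g)\ge\beta^2/2$. Since $g(0)=0$, Theorem 1 and (6-3) give the statement about Algorithm 1. $\square$

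### A.7 OPTIMALITY OF THE RATIO

We use the real case of the following result.

**Theorem (Briët et al., 2017; Theorem 3.1 of the arXiv version).** *Let $(X_n)$ be finite-dimensional normed spaces, and let $\eta_0>\tau>0$. Suppose there are linear maps $\mathcal D_n:\mathbb R^n\to X_n$ such that:*

- *$\|\mathcal D_nz\|\le\|z\|_2$ for all $z$;*
- *$\|\mathcal D_ne_l\|\ge\eta_0$ for every standard basis vector $e_l$;*
- *for every $\epsilon>0$ there is $\delta>0$, independent of $n$, such that $\|\mathcal D_nz\|>(\tau+\epsilon)\|z\|_2$ implies $\|z\|_4>\delta\|z\|_2$.*

*Then for every $\epsilon'>0$ there is $n$ for which it is NP-hard to approximate the norm of an explicitly given operator $L_2\to L_1(X_n)$ within a factor greater than $\tau/\eta_0+\epsilon'$.*

**Proof of Proposition 2.** Let $\mathcal K$ be symmetric, so that $h$ is a norm. By (3), we can choose nonzero vectors $\theta_j$ such that

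$$\mathbb E\,h\Big(\sum_jZ_j\theta_j\Big)=\sqrt\alpha,$$

with $\eta_0^2:=\sum_jh(\theta_j)^2$ arbitrarily close to $1$. In particular, we may assume $\eta_0>\sqrt\alpha$.

Let $\xi$ take each of the values $\pm\eta_0\theta_j/h(\theta_j)$ with probability $h(\theta_j)^2/(2\eta_0^2)$. Then $h(\xi)=\eta_0$, $\mathbb E\xi=0$ and $\mathbb E\xi\xi^\top=\sum_j\theta_j\theta_j^\top$.

Take independent copies $\xi_1,\dots,\xi_n$. Let $X_n$ be the space of $\mathbb R^d$-valued functions of these copies, with norm $\mathbb E\,h(\cdot)$. Define $\mathcal D_nz=\sum_lz_l\xi_l$. The second hypothesis holds by construction.

For a unit vector $z$, the variable $W=\mathcal D_nz$ is finitely supported and has covariance $\sum_j\theta_j\theta_j^\top$. Applying (3) to the vectors $\sqrt{\mathbb P(W=w)}\,w$ gives $\mathbb E\,h(W)^2\le1$. This proves the first hypothesis.

As $\|z\|_4\to0$, Lyapunov's central limit theorem and this second-moment bound give $\mathbb E\,h(W)\to\sqrt\alpha$, uniformly in $n$. This proves the third hypothesis with $\tau=\sqrt\alpha$.

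After absorbing the probability weights into matrices $V_i$, the norm of an operator $L_2\to L_1(X_n)$ takes the form

$$\max_{\|z\|\le1}\sum_ih(V_i^\top z)=\max_{y\in\mathcal K^N}\Big\|\sum_iV_iy_i\Big\|.$$

Its square is the maximum of a positive semidefinite form on $\mathcal K^N$. Letting $\eta_0\to1$ and $\epsilon'\to0$ proves the first statement.

For general $\mathcal K$, let $\mathcal K_s=(\mathcal K-\mathcal K)/2$. The substitution $y=(y'-y'')/2$ turns an instance on $\mathcal K_s^N$ into one on $\mathcal K^{2N}$. The support function of $\mathcal K_s$ is $\frac12(h(\theta)+h(-\theta))$. It is at least $h/2$ and has the same Gaussian means as $h$. Hence $\alpha_{\mathcal K_s}\le4\alpha_{\mathcal K}$. $\square$

### A.8 PROOFS OF THE APPLICATIONS

**Proof of Corollary 1.** In both cases $g(y_0)\le0$.

For a quadratic form, $\mathcal C(g)=\{c:cc^\top\preceq A\}$, so $\Delta(g)\le-g^*$. For a global minimizer $y^*$, the vector $c=Ay^*/\sqrt{y^{*\top}Ay^*}$ lies in $\mathcal C(g)$ by Cauchy–Schwarz, and it gives equality. Since $\mathcal Y$ contains the unit ball, $L=\|A\|\le2\Delta(g)$. Theorem 1 gives the first statement.

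For the second, choose $w$ of dual norm one with $\langle w,Vy^*\rangle=\|Vy^*\|_X$. Since $|\langle w,z\rangle|\le\|z\|_X$, strong convexity implies that $\frac12\|z\|_X^2-\frac\mu2\langle w,z\rangle^2$ is convex. Thus $\sqrt\mu\,V^\top w\in\mathcal C(g)$ and $\Delta(g)\ge-\mu g^*$. Apply (12). $\square$

**Proof of Corollary 2.** We have $F(x)=\max_yf(x,y)$. The regret bound for projected subgradient descent (Zinkevich, 2003) gives

$$\frac1n\sum_jf(x_j,\hat y_j)\le\min_x\frac1n\sum_jf(x,\hat y_j)+\frac{GD}{\sqrt n}\le F^*+\frac{GD}{\sqrt n}.$$

This proves the first inequality, and the second is Corollary 1. Since $f_0\ge0$ and $a\le1$, the second implies $f(x_j,\hat y_j)\ge aF(x_j)$, which proves the third. $\square$
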